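\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{bm,amssymb,amsmath,amsthm,natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathbb{A}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\LL}{\mathbb{L}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\s}{\bm{s}}
\newcommand{\sign}{\operatorname{sign}}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\begin{document}

\title{On attainability of Kendall's tau matrices \\ and concordance signatures in finite samples}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The characterization of concordance signatures by mixtures of extremal copulas is extended from distributions to data sets of a prescribed size. It is shown that, in any dimension, a system of $m$ concordance probabilities is reproduced exactly by $n$ observations without ties if and only if it belongs to an extremal mixture whose weights are multiples of $1/\binom n2$, provided that $n$ exceeds a constant times $m^{3/2}/\sqrt{\log m}$. The population theorem is recovered in the limit. The required sample size is proved to be optimal, up to a constant factor, for signatures of every fixed order. In particular, the threshold for $d\times d$ Kendall rank correlation matrices has exact order $d^3/\sqrt{\log d}$. Above it, and outside a thin boundary layer of the cut polytope, attainability is reduced to integrality and parity conditions. For complete signatures, the sample size at which almost all candidates become attainable is located to within a factor of order $d$.
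\end{abstract}

\section{Introduction}

Dependence assumptions often reach a risk model in the form of a finite table. An insurer who has simulated $n$ scenarios for each of $d$ risks may reorder the columns so that they reflect rank correlations supplied by experts, a practice going back to \citet{IC}. A reader who meets a rank correlation matrix in a report may wish to know whether it can have come from the stated number of observations. In both situations one needs a data set of size $n$ with the given correlations, and the existence of a suitable distribution is not enough.

For distributions, attainability is now well understood. \citet{MNS} proved that the concordance signatures of continuous distributions are exactly those of mixtures of extremal copulas. They deduced that the Kendall's tau matrices form the cut polytope, answering a question of \citet{HK}. \citet{Han} has since shown that this polytope takes up almost all of the volume of the set of correlation matrices in high dimensions, while \citet{WZ} completed the proof that all correlation matrices are Spearman matrices precisely when $d\le9$. For samples, \citet[Theorem~2]{MNS} showed that an empirical signature belongs to an extremal mixture, with weights that are multiples of $1/\binom n2$. We know of no converse in the literature.

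Our main result provides the converse and thereby gives an exact finite-sample form of their characterization. If $m$ concordance probabilities are prescribed and $n$ is at least a constant times $m^{3/2}/\sqrt{\log m}$, then every extremal mixture with such weights is matched without error by $n$ observations. The constant does not depend on the dimension, boundary points are included, and the population result follows on letting $n\to\infty$. We also show that this order of magnitude cannot be lowered. For Kendall's tau matrices the characterization holds above a constant multiple of $d^3/\sqrt{\log d}$ and fails for every $n\ge3$ below a smaller multiple.

The proofs connect the problem with Gallai colourings, which are edge colourings of complete graphs in which no triangle has three colours. The possible sizes of their colour classes were studied by \citet{GPPW} and \citet{FFY}, and \citet{WY} found that all sizes for $k$ colours occur once the number of vertices is of order $k^{3/2}/\sqrt{\log k}$. Propositions~\ref{prop:WY} and~\ref{prop:WYlow} below are versions of the two halves of Wu and Yan's theorem and are not new. Applied directly to our problem, with $k=2^{d-1}$, they give an exponential upper bound and no lower bound, since samples need not produce Gallai colourings and a Kendall matrix need not determine the mixture weights. Sections~\ref{sec:main} and~\ref{sec:opt} overcome these obstacles, and Section~\ref{sec:app} treats Kendall matrices and complete signatures in more detail.

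\section{Empirical concordance signatures}\label{sec:sig}

Let $d,n\ge2$, $\mathcal D=\{1,\ldots,d\}$ and $N=\binom n2$. By a \emph{sample} we always mean $n$ points of $\R^d$ with no ties in any coordinate. Logarithms are natural unless a base is shown.

The elements of $\V=\{\s\in\{-1,1\}^d:s_1=1\}$ are called \emph{types}. They index the extremal copulas: $C^{\s}$ is the uniform distribution on the main diagonal of $[0,1]^d$ with direction $\s$, and it has the extremal correlation matrix $\s\s^\top$. For $I\subseteq\mathcal D$ put $a_I(\s)=1$ if $\s$ is constant on $I$ and $a_I(\s)=0$ otherwise, with $a_\emptyset=1$. A \emph{label set} is a family $S$ of subsets of $\mathcal D$ containing $\emptyset$, and we write $\bm a_S(\s)=(a_I(\s):I\in S)$.

The type of a pair of points $\bm x,\bm y$ is the element of $\V$ equal to $\pm\sign(\bm x-\bm y)$. The signature $\bm\kappa_S(C)$ of a copula $C$ is the expectation of $\bm a_S$ at the type of two independent draws from $C$. \citet[Proposition~4 and Theorem~1]{MNS} show that the mixture $\sum_{\s}w(\s)C^{\s}$ has signature $\sum_{\s}w(\s)\bm a_S(\s)$, and that the signatures of all copulas make up the polytope
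\[
\K_S=\operatorname{conv}\{\bm a_S(\s):\s\in\V\}.
\]
If a sample has $e(\s)$ pairs of type $\s$, its empirical signature, which is the usual unbiased estimator, equals
\begin{equation}\label{eq:emp}
\frac1N\sum_{\s\in\V}e(\s)\,\bm a_S(\s).
\end{equation}

\begin{definition}
A \emph{count vector} is a family $(e(\s):\s\in\V)$ of non-negative integers with sum $N$. We write $\LL_{S,n}$ for the set of values of \eqref{eq:emp} over all count vectors and $\A_{S,n}$ for the set of empirical signatures of samples of size $n$.
\end{definition}

Thus $\A_{S,n}\subseteq\LL_{S,n}\subseteq\K_S$, and $\LL_{S,n}$ consists of the signatures of extremal mixtures with weights in $N^{-1}\mathbb Z$. For even $q\ge2$ let $S_q$ be the family of subsets of $\mathcal D$ of even size at most $q$. The signature for $S_2$ is equivalent to the Kendall matrix, since $\tau_{ij}=2\kappa_{\{i,j\}}-1$. We call the signature for $q=2\lfloor d/2\rfloor$ \emph{complete}.

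\begin{lemma}\label{lem:span}
On $\V$, every polynomial of degree at most $q$ in $s_2,\ldots,s_d$ is a linear combination of the functions $a_I$, $I\in S_q$. In particular, the complete signature determines the count vector.
\end{lemma}
\begin{proof}
For $I\ne\emptyset$,
\[
a_I(\s)=\prod_{i\in I}\frac{1+s_i}2+\prod_{i\in I}\frac{1-s_i}2
=2^{1-|I|}\sum_{J\subseteq I,\ |J|\text{ even}}\ \prod_{j\in J}s_j .
\]
By induction on $|J|$, the span contains $\prod_{j\in J}s_j$ for all $J\in S_q$. A product over an odd subset of $\{2,\ldots,d\}$ of size less than $q$ takes this form on multiplication by $s_1=1$. Finally, every function on $\V$ is a polynomial of degree at most $d-1\le2\lfloor d/2\rfloor$.
\end{proof}

The pairs in a sample cannot be assigned types freely. Call three types $\s,\s',\s''$ \emph{incompatible} if the vectors $\pm(s_i,s_i',s_i'')$, $i\in\mathcal D$, exhaust $\{-1,1\}^3$.

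\begin{lemma}\label{lem:tri}
The three pairs formed from three points of a sample never have incompatible types.
\end{lemma}
\begin{proof}
Write the sign vectors of $\bm x-\bm y$, $\bm y-\bm z$ and $\bm z-\bm x$ as $\epsilon\s$, $\epsilon'\s'$ and $\epsilon''\s''$. If $(s_i,s_i',s_i'')=\pm(\epsilon,\epsilon',\epsilon'')$, the three differences have the same sign in coordinate $i$, although their sum is zero.
\end{proof}

\begin{example}
The types $(1,1,1,1)$, $(1,1,-1,-1)$ and $(1,-1,1,-1)$ are incompatible. The complete signature of their equally weighted mixture therefore lies in $\LL_{S_4,3}$ but not in $\A_{S_4,3}$.
\end{example}

\section{Separable samples}\label{sec:sep}

Our samples are built by repeatedly placing one cloud of points far from another along a diagonal direction. Their rank patterns are the separable $d$-permutations studied by \citet{AM}.

To keep track of the counts, start with one block of size $n$. A \emph{split} replaces a block of size $x+y$ by two blocks of sizes $x,y\ge1$ and costs $xy$. We regard a list of non-negative integers with sum $N$ as a list of \emph{accounts}, and each split must be paid for from a single account. At every stage
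\begin{equation}\label{eq:inv}
\text{total of the accounts}=\sum_i\binom{x_i}2,
\end{equation}
where the $x_i$ are the current block sizes.

\begin{definition}
A list of accounts is \emph{spendable} if some sequence of splits reduces all blocks to singletons without making an account negative.
\end{definition}

\begin{lemma}\label{lem:real}
Every spendable count vector is the count vector of a sample.
\end{lemma}
\begin{proof}
Represent each singleton by a point and undo the splits in reverse order. If two blocks are represented by point sets $X$ and $Y$, and their split was paid for by type $\s$, represent their union by $X\cup(Y+\lambda\s)$. For large $\lambda$ there are no ties and all $|X||Y|$ new pairs have type $\s$, while the old pairs keep their types. By \eqref{eq:inv} every account ends at zero, so the counts are as required.
\end{proof}

Apart from the value of the constant, the next result is what \citet{WY} establish in the proof of their Theorem~1.9. A short version of their argument is included in Appendix~\ref{app:A}.

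\begin{proposition}\label{prop:WY}
There is an integer $k_0$ such that, if $k\ge k_0$ and $n\ge26k^{3/2}/\sqrt{\log k}$, every list of at most $k$ accounts with sum $N$ is spendable.
\end{proposition}

\begin{remark}
Drawing from an extremal mixture copula would not serve our purpose. In such a sample the type of a pair is the direction of the point farther from the centre of the cube. The counts are therefore sums of disjoint subsets of $\{1,\ldots,n-1\}$, and no two of them can equal $1$, however large $n$ is.
\end{remark}

\section{Characterization of empirical concordance signatures}\label{sec:main}

Carath\'eodory's theorem represents a point of $\K_S$ with at most $|S|$ types, but it does not preserve integrality of the counts. We show instead that integer counts can be concentrated on $4|S|$ types up to a small remainder. The pigeonhole argument is of the kind used by \citet{Gom} and \citet{ES}.

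\begin{proposition}\label{prop:sparse}
Let $m=|S|\ge2$. Every point of $\LL_{S,n}$ is represented by a count vector whose entries, other than the $4m$ largest, have sum $O(m^{4/3}\log m)$. The implied constant is absolute.
\end{proposition}
\begin{proof}
Order $\V$ and let $e$ be the lexicographically largest count vector representing the point. Suppose that $e(\s)\ge t$ for all $\s$ in a set $R$ of $r$ types, where $t$ is a positive integer. The map
\[
\{0,\ldots,t\}^R\to\{0,\ldots,rt\}^m,\qquad u\mapsto\sum_{\s\in R}u(\s)\bm a_S(\s),
\]
is injective. Indeed, if $u\ne u'$ had the same image, then $e+(u-u')$ and $e-(u-u')$ would be non-negative, would have sum $N$ because $\emptyset\in S$, and would represent the same point. One of them would be lexicographically larger than $e$. Hence
\[
(t+1)^r\le(rt+1)^m\le r^m(t+1)^m .
\]
Taking $t=1$ shows that the number $r$ of positive entries satisfies $2^r\le(r+1)^m$, so it is $O(m\log m)$. If there are more than $4m$ positive entries, take $r=4m$ and let $t$ be the $4m$th largest. Then $t+1\le(4m)^{1/3}$, and this bounds all the remaining entries.
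\end{proof}

We can now prove the main result. The remainder in Proposition~\ref{prop:sparse} will be absorbed by pairs of nearly coincident observations.

\begin{theorem}\label{thm:main}
There is an absolute constant $c_0$ such that, for every dimension $d$ and every label set $S$ with $m=|S|\ge2$,
\[
\A_{S,n}=\LL_{S,n}\qquad\text{whenever}\qquad n\ge c_0\,\frac{m^{3/2}}{\sqrt{\log m}} .
\]
That is, a vector is the empirical signature of a sample of size $n$ if and only if it is the signature of an extremal mixture copula whose weights are multiples of $1/\binom n2$.
\end{theorem}
\begin{proof}
Represent a given point of $\LL_{S,n}$ as in Proposition~\ref{prop:sparse} and put $k=\max(4m,k_0)$. Call the $k$ largest accounts heavy, or all of them if there are fewer than $k$. Call the others light and let $\ell=O(m^{4/3}\log m)$ be their sum. If $c_0$ is large enough, then
\[
n\ge4\ell,\qquad n/2\ge\max\bigl(4k+3,\ 26k^{3/2}/\sqrt{\log k}\bigr).
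\]

Carry out the following step $\ell$ times. Split a block of size $2$ from the main block, paying from a heavy account, and then split it into singletons, paying $1$ from a light account. The size $x$ of the main block is always at least $n-2\ell\ge n/2$. By \eqref{eq:inv}, before each step the heavy accounts hold at least
\[
\binom x2-\ell\ge\binom x2-x=\frac{x(x-3)}2\ge2kx,
\]
so one of them can pay the cost $2(x-2)$.

The light accounts are now empty. Apart from singletons there is one block, of size $n-2\ell\ge n/2$, and there are at most $k$ accounts, with sum $\binom{n-2\ell}2$. They are spendable by Proposition~\ref{prop:WY}. The original count vector is thus spendable, and Lemma~\ref{lem:real} supplies the sample.
\end{proof}

\begin{corollary}\label{cor:main}
\begin{enumerate}
\item[(i)] A vector is the empirical signature of a sample of some size if and only if it is a rational point of $\K_S$.
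\item[(ii)] Let $n$ be as in Theorem~\ref{thm:main}. For independent draws from a distribution with continuous margins whose support has an interior point, the distribution of the empirical signature has support exactly $\LL_{S,n}$.
\end{enumerate}
\end{corollary}
\begin{proof}
Empirical signatures are rational points of $\K_S$. Conversely, such a point is a convex combination of the $\bm a_S(\s)$ with rational weights. If $M$ is a common denominator and $2M$ divides $n$, then $M$ divides $N$ and the point lies in $\LL_{S,n}$. Taking $n$ large gives (i). For (ii), any sample can be shrunk and translated into the interior of the support, and its ranks are unchanged by small perturbations.
\end{proof}

\begin{remark}
The population characterization of \citet{MNS} is the limiting case of Theorem~\ref{thm:main}. Taking expectations in \eqref{eq:emp} gives $\bm\kappa_S(C)\in\K_S$. Conversely, each point of $\K_S$ is a limit of points of $\LL_{S,n}=\A_{S,n}$ as $n\to\infty$. Spreading each observation over a tiny cube yields a continuous distribution whose signature is within $1/n$ of the empirical one in every entry. The limit is attained because the set of copulas is compact and $\bm\kappa_S$ is continuous under uniform convergence.
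\end{remark}

\section{Optimality of the sample size}\label{sec:opt}

Let $n^*(S)$ be the least integer, at least $2$, such that $\A_{S,n}=\LL_{S,n}$ for all $n\ge n^*(S)$. To bound it from below, we construct a face of $\K_{S_q}$ that is a simplex with very many vertices, any three of which are incompatible. The passage from words to sign vectors is the one used for superimposed codes by \citet{KS}. Our words are designed so that a signature of order $q$ can recognize them.

\begin{proposition}\label{prop:face}
Let $q\ge2$ be even and $d\ge65q$. There is a set $\F\subset\V$ of $\lfloor d/(13q)\rfloor^q$ types such that:
\begin{enumerate}
\item[(i)] any three distinct members of $\F$ are incompatible;
\item[(ii)] if two count vectors have the same signature for $S_q$ and one is supported on $\F$, then they are equal.
\end{enumerate}
\end{proposition}
\begin{proof}
Put $r=q/2$, $M=\lfloor d/(13q)\rfloor\ge5$ and $U=\{0,\ldots,M-1\}^r$. For $q<p\le7q$ choose functions $g_p,g_p':U\to\{0,\ldots,M-1\}$, with all values independent and uniform. Associate with each $(\bm u,\bm u')\in U^2$ a word of length $7q$. Its first $q$ letters are the entries of $\bm u$ and $\bm u'$, and for $p>q$ its $p$th letter is $g_p(\bm u)+g_p'(\bm u')\in\{0,\ldots,2M-2\}$.

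Two distinct words agree at a given position $p>q$ with probability at most $1/M$, and these positions are independent. For an ordered triple of distinct words, the probability that the first agrees at every position with one of the other two is therefore at most $(2/M)^{6q}$. Since $M^{3q}(2/M)^{6q}=(4/M)^{3q}<1$, we can fix the functions so that this happens for no triple.

There are $qM+6q(2M-1)\le d-1$ possible pairs $(p,v)$ of a position and a letter. Identify them with distinct coordinates in $\{2,\ldots,d\}$. Encode a word $(v_p)$ by the type equal to $-1$ at the coordinates $(p,v_p)$ and to $1$ elsewhere, and let $\F$ consist of the resulting $M^q$ types. Any three of them show the pattern $(1,1,1)$ in the first coordinate. By the choice of the functions they also show $(-1,1,1)$, $(1,-1,1)$ and $(1,1,-1)$. This proves (i).

For (ii), put $y_i=(1-s_i)/2$. Let $Q$ be the sum of the squares of the following polynomials: $y_i$ for each unassigned coordinate $i\ge2$; $\sum_vy_{p,v}-1$ for each position $p$; and, for each $p>q$,
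\[
\sum_vv\,y_{p,v}-\sum_{\bm u\in U}g_p(\bm u)\prod_{j=1}^ry_{j,u_j}-\sum_{\bm u\in U}g_p'(\bm u)\prod_{j=1}^ry_{r+j,u_j}.
\]
Then $Q$ is non-negative, has degree at most $q$, and vanishes on $\V$ precisely at the members of $\F$. Let $e$ be supported on $\F$ and let $e'$ have the same signature. Lemma~\ref{lem:span} gives $\sum e'(\s)Q(\s)=\sum e(\s)Q(\s)=0$, so $e'$ is also supported on $\F$. On $\F$, the monomial $\prod_{p\le q}y_{p,v_p}$ is the indicator of the type that encodes the word $(v_p)$. A second use of Lemma~\ref{lem:span} gives $e'=e$.
\end{proof}

The following form of the lower bound of \citet{WY}, which builds on \citet{FFY}, is proved in Appendix~\ref{app:A}.

\begin{proposition}\label{prop:WYlow}
Let $h\ge2$ and $n\ge3$ be integers with $n^2\log n<h^2(h-1)/2$. There are $2h$ non-negative integers with sum $N$ that are not the sizes of the colour classes of any Gallai colouring on $n$ vertices.
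\end{proposition}

\begin{theorem}\label{thm:low}
Let $q\ge2$ be even, $d\ge65q$ and $k=\lfloor d/(13q)\rfloor^q$. Then
\[
\A_{S_q,n}\ne\LL_{S_q,n}\qquad\text{whenever}\qquad3\le n\le\frac{k^{3/2}}{6\sqrt{\log k}} .
\]
Consequently $n^*(S_q)=\Theta\bigl(d^{3q/2}/\sqrt{\log d}\bigr)$ for each fixed $q$, and $n^*(S_q)=|S_q|^{3/2-o(1)}$ whenever $q/d\to0$.
\end{theorem}
\begin{proof}
Put $h=\lfloor k/2\rfloor$. Since $k\ge25$, we have $n^2\log n\le k^3/24<h^2(h-1)/2$. Assign the integers of Proposition~\ref{prop:WYlow} to $2h$ members of $\F$ and zero to all other types, obtaining a count vector $e$. Suppose that a sample has the same signature as $e$. By Proposition~\ref{prop:face}(ii) its count vector is $e$. By Proposition~\ref{prop:face}(i) and Lemma~\ref{lem:tri}, colouring its pairs by type gives a Gallai colouring, which is a contradiction.

The consequences follow from Theorem~\ref{thm:main}. For fixed $q$, both $k$ and $|S_q|$ have order $d^q$. In general $|S_q|\le(3d/q)^q$, so that $k\ge|S_q|^{1-o(1)}$ when $q/d\to0$.
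\end{proof}

\section{Applications}\label{sec:app}

\subsection{Kendall rank correlation matrices}

The Kendall matrix of a sample is $N^{-1}\sum_{\s}e(\s)\s\s^\top$. For $S=S_2$ the preceding results take the following form.

\begin{theorem}\label{thm:kendall}
There are absolute constants $c_1,c_2>0$ with the following property. If $n\ge c_2d^3/\sqrt{\log d}$, then a $d\times d$ matrix $P$ is the Kendall matrix of a sample of size $n$ if and only if $NP$ is a sum of $N$ extremal correlation matrices. This equivalence fails for every $n$ with $3\le n\le c_1d^3/\sqrt{\log d}$.
\end{theorem}
\begin{proof}
Apply Theorem~\ref{thm:main} with $m=\binom d2+1$ and Theorem~\ref{thm:low} with $q=2$, choosing $c_1$ so small that the last range is empty for $d<130$.
\end{proof}

The number of discordant pairs for variables $i$ and $j$ is $D_{ij}=N(1-P_{ij})/2$. Theorem~\ref{thm:kendall} thus determines, to within a constant factor, how large $n$ must be for any $d$ binary words of length $\binom n2$ to embed isometrically in the rankings of $n$ items under Kendall's distance.

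Away from the boundary of the cut polytope the criterion becomes explicit. Call $P$ \emph{$n$-admissible} if all $D_{ij}$ are integers and all sums $D_{ij}+D_{jl}+D_{il}$ are even. These are the familiar conditions defining the cut lattice \citep{DL}. They are necessary, because each pair of observations contributes $0$ or $2$ to such a sum.

\begin{proposition}\label{prop:parity}
Let $n\ge\max(c_2,2)\,d^3/\sqrt{\log d}$ and $\varepsilon=d^5/N$, so that $\varepsilon\le(\log d)/d$. Suppose that $P=(1-\varepsilon)P'+\varepsilon I_d$ with $P'$ in the cut polytope. Then $P$ is the Kendall matrix of a sample of size $n$ if and only if it is $n$-admissible.
\end{proposition}
\begin{proof}
Let $h$ be the power of two with $d\le h<2d$. Taking $d$ rows of a Hadamard matrix of order $h$ expresses $hI_d$ as a sum of $h$ extremal matrices, one for each column. By changing the signs of rows, any given extremal matrix can be made one of the summands. Hence, for any sign vector $\s$ and $i\ne j$, the matrix $2hI_d$ is a sum of $2h$ extremal matrices including those of $\s$ and $\s^{ij}$, where superscripts mark reversed entries. Replacing these two vectors by $\s^i$ and $\s^j$ adds $-4s_is_j$ in positions $(i,j)$ and $(j,i)$ and changes nothing else. Put $b=\binom d2$ and $\lambda=2hb^2<d^5$. Using $b^2$ such sums, we obtain:
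\begin{quote}
($*$) if $E$ is symmetric with zero diagonal and its entries are multiples of $4$ of modulus at most $4b$, then $\lambda I_d+E$ is a sum of $\lambda$ extremal matrices.
\end{quote}

Now let $P$ be $n$-admissible. The matrix $NP-\lambda I_d$ is a non-negative combination of extremal matrices with total weight $N-\lambda\ge1$. By Carath\'eodory's theorem $b+1$ of them suffice. Round the weights up or down, preserving their total, to get a sum $G$ of $N-\lambda$ extremal matrices. Then $E=NP-\lambda I_d-G$ has zero diagonal, and for $i\ne j$,
\[
|E_{ij}|\le b+1,\qquad E_{ij}=\lambda-2(D_{ij}-D_{ij}'),\qquad\text{where } D_{ij}'=(N-\lambda-G_{ij})/2 .
\]
Both $D$ and $D'$ have even triangle sums, so $D_{ij}-D'_{ij}\equiv z_i+z_j\pmod2$ with $z_i=D_{1i}-D_{1i}'$. In one summand of $G$, multiply the $i$th entry of the sign vector by $(-1)^{z_i}$ for every $i$. This makes all $D_{ij}-D'_{ij}$ even. Since $4$ divides $\lambda$, the entries of $E$ are now multiples of $4$, of modulus at most $b+3\le4b$. By ($*$), $NP=G+\lambda I_d+E$ is a sum of $N$ extremal matrices, and Theorem~\ref{thm:kendall} applies.
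\end{proof}

\begin{example}
A classical example from the theory of cuts \citep[see][]{DL} shows that some boundary points must be excluded. Let $d=6$, $n\ge4$, $D_{12}=4$ and $D_{ij}=2$ for all other pairs. The matrix $P$ is $n$-admissible. It lies in the cut polytope, because the two constant words and four balanced rows of a Hadamard matrix of order $8$ have Hamming distances $2D$. However, binary words with distances $D$ would yield four distinct two-element subsets of a four-element set that intersect pairwise, and at most three exist. No sample of size $n$ has Kendall matrix $P$.
\end{example}

\subsection{Complete signatures}

For the complete signature, let $\pi_{d,n}=|\A_{S,n}|/|\LL_{S,n}|$ be the proportion of candidates that are attained. Most candidates need far fewer observations than Theorem~\ref{thm:main} asks for. The reason is the following lemma, proved in Appendix~\ref{app:B}. It may be compared with the theorem of \citet{CFWZ}, in which all sums but one are at least $n-1$.

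\begin{lemma}\label{lem:part}
Let $e_1\le\cdots\le e_k$ be integers with sum $N$ and $e_j\ge10^4j$ for all $j$. Then $\{1,\ldots,n-1\}$ can be partitioned into sets with sums $e_1,\ldots,e_k$.
\end{lemma}

\begin{theorem}\label{thm:complete}
\begin{enumerate}
\item[(i)] $\pi_{d,n}=1$ for $n\ge c_3\,2^{3d/2}/\sqrt d$, where $c_3$ is an absolute constant.
\item[(ii)] $\pi_{d,n}\ge1-6\cdot10^4\,(2^d/n)^2$ for all $d$ and $n$.
\item[(iii)] As $d\to\infty$, $\pi_{d,n}\to0$ uniformly over $3\le n\le2^{d}/(8d)$.
\end{enumerate}
\end{theorem}
\begin{proof}
Put $k=2^{d-1}$. Part (i) is Theorem~\ref{thm:main} with $m=k$. By Lemma~\ref{lem:span}, the points of $\LL_{S,n}$ correspond bijectively to the $\binom{N+k-1}{k-1}$ count vectors.

For (ii), splitting off one singleton at a time costs $n-1,\ldots,1$. A count vector is therefore spendable if its ordered entries satisfy the hypothesis of Lemma~\ref{lem:part}. Choose a count vector uniformly. For $j<k$, the probability that $j$ given entries take given values is at most
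\[
\binom{N+k-j-1}{N}\Big/\binom{N+k-1}{N}\le(k/N)^j .
\]
So the $j$th smallest entry is below $10^4j$ with probability at most $\binom kj(10^4j)^j(k/N)^j\le\theta^j$, where $\theta=3\cdot10^4k^2/N$. If $\theta\le1/2$, the largest entry is at least $N/k\ge10^4k$, and summing over $j$ gives $1-\pi_{d,n}\le2\theta$. This inequality is trivial for $\theta>1/2$, and (ii) follows from $N\ge n^2/4$.

For (iii), sorting a sample by its first coordinate shows that $|\A_{S,n}|\le(n!)^{d-1}$. For each fixed $n\ge3$ we have $n!<2^N$ and $|\LL_{S,n}|\ge k^N/N!$, so $\pi_{d,n}\to0$. We may thus assume that $n$ is large enough for $j=4\lceil\log_2n!\rceil$ to be at most $N$. In the stated range $j<4nd\le k$. Since $N+k-1\ge2\sqrt{N(k-1)}\ge n\sqrt k$, for large $d$ we obtain
\[
|\LL_{S,n}|\ge\binom{N+k-1}j\ge\Bigl(\frac{\sqrt k}{4d}\Bigr)^j\ge k^{j/3},\qquad|\A_{S,n}|\le k^{j/4}.
\]
Hence $\pi_{d,n}\le k^{-j/12}\le1/k$.
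\end{proof}

\begin{remark}
Parts (i) and (iii) place $n^*$ for the complete signature between constant multiples of $2^d/d$ and $2^{3d/2}/\sqrt d$. We have not determined its order in this case, which lies outside the range of Theorem~\ref{thm:low}.
\end{remark}

\appendix

\section{Additional material on splits and Gallai colourings}\label{app:A}

{\it Proof of Proposition~\ref{prop:WY}.}
As in \citet{WY}, we first split off many small blocks, whose unspent cost keeps the accounts large enough for a greedy finish. Limits are taken as $k\to\infty$. Put $B=\lceil9k/\sqrt{\log k}\rceil$ and, for integers $\sqrt k\le j\le2k$,
\[
x_j=\lceil2B\sqrt j\,\rceil,\qquad y_j=\lfloor B/(3\sqrt j)\rfloor .
\]
For large $k$ we have
\[
n>x_{2k},\qquad x_j\ge4k,\qquad 2\le y_j<x_j,\qquad x_jy_j\le B^2,\qquad x_j-y_j\ge x_{j-1}.
\]
The first inequality holds because $18\sqrt2<26$, and the last because $x_j-x_{j-1}\ge B/\sqrt j-1$.

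Since $N\ge x_{2k}^2/2\ge4kB^2$, the accounts $e_i$ satisfy $\sum_i\lfloor e_i/B^2\rfloor\ge3k$. We can therefore set aside $2k$ reserves of value $B^2$, each within one account. Perform rounds $j=2k,2k-1,\ldots,\lceil\sqrt k\rceil$. Round $j$ begins with $j$ reserves and a main block of size $x\ge x_j$. While $x>x_j$, equation \eqref{eq:inv} shows that the unreserved funds are at least
\[
\binom x2-jB^2\ge\binom x2-\frac{(x-1)^2}4\ge\frac{x(x-1)}4\ge k(x-1),
\]
so we can split a singleton from the main block using unreserved funds. Once $x=x_j$, release one reserve and use it to split off a block of size $y_j$.

Let $z_1,z_2,\ldots$ be the block sizes after the last round, and put $\Phi(t)=\sum_i\binom{\min(z_i,t)}2$. We claim that
\begin{equation}\label{eq:phi}
\Phi(t)\ge k(t-1)\qquad\text{for all integers }1\le t<\max_iz_i .
\end{equation}
This is clear for $t=1$, and for $t\ge2k$ it follows from $\Phi(t)\ge\binom t2$. At least $k$ blocks have size at least $r=y_{2k}$. So $\Phi(t)\ge k\binom t2$ for $t\le r$ and $\Phi(t)\ge k\binom r2$ for $t\ge r$, which proves \eqref{eq:phi} for $t\le\binom r2$. Now $\binom r2$ has order $k/\log k$, whereas $\max_jy_j=O(k^{3/4})$. For $\binom r2\le t\le2k$ and large $k$ it follows that
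\[
\Phi(t)\ge\sum_j\binom{y_j}2=(1+o(1))\frac{B^2}{18}\cdot\frac{\log k}2=\Bigl(\frac94+o(1)\Bigr)k^2\ge kt .
\]

Finally, repeatedly split a singleton from a largest block. When the largest size is $t+1$, block $i$ still has size at least $\min(z_i,t)$. By \eqref{eq:inv} and \eqref{eq:phi} the accounts hold at least $\Phi(t)+t>k(t-1)$, so one of them can pay the cost $t$. The process ends with singletons only.
\qed

\medskip
{\it Proof of Proposition~\ref{prop:WYlow}.}
We use the theorem of \citet{Gal} in the form given by \citet{GS}: the vertices of a Gallai colouring on $x\ge2$ vertices can be partitioned into at least two parts so that the edges between any two parts have a single colour, and at most two colours occur between parts. It has the following consequence:
\begin{quote}
($**$) the vertices can be divided into two non-empty sets between which at most two colours occur, each of these colours being used on at least $x-1$ edges of the graph.
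\end{quote}
Indeed, if one of the colours between parts fails to connect the parts, separate one of its components from the rest. All crossing edges then have the other colour, and there are at least $x-1$ of them. Otherwise each colour between parts forms a connected spanning subgraph, and we separate any part from the rest.

If $n\le2h$, then $N\le n(n-2)\le2h(n-2)$. We may choose all $2h$ integers to be at most $n-2$, which ($**$) rules out.

If $n>2h$, give $h-1$ edges to each of $h$ rare colours and share the other edges as evenly as possible among the remaining $h$ colours. Every colour then has at most $a=n^2/(2h)$ edges. Suppose that a Gallai colouring has these class sizes. Start with all vertices and, while the current set has size $x>h$, apply ($**$) to it and delete the smaller side, of size $y\le x/2$. No crossing edge is rare, since $x-1>h-1$. Moreover $xy/2\le y(x-y)\le2a$, so the number of edges inside the deleted side is
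\[
\binom y2\le\frac{2ay}x\le2a\log\frac x{x-y}.
\]
These bounds sum to at most $2a\log n$, and the final set spans at most $\binom h2$ edges. Counting rare edges gives $h(h-1)\le\binom h2+(n^2/h)\log n$, contrary to the hypothesis.
\qed

\section{Additional material on partitions with prescribed sums}\label{app:B}

{\it Proof of Lemma~\ref{lem:part}.}
We build the sets in rounds $j=1,\ldots,k-1$ and give the unused numbers to the last set. Round $j$ starts with remainder $\rho=e_j$. While $\rho$ is at least $3/2$ times the largest unused number, move that number to the $j$th set and subtract it from $\rho$. Let $\rho_j>0$ be the final remainder. We close the round with two unused numbers $u$ and $\rho_j-u$, where $\rho_j/3\le u<\rho_j/2$. It suffices to show that such a closing pair exists.

The unused numbers always have sum at least $e_k\ge10^4$, so the largest of them, $x$, is at least $100$. Either $\rho_j=e_j$, or $\rho_j$ is at least half the last number moved. In both cases $\rho_j\ge50$. There are more than $\rho_j/6-1$ candidate pairs. They are disjoint, and their members are at most $2\rho_j/3<x$. Numbers that were moved as maxima exceed $x$, so a candidate can only be spoiled by the closing pair of an earlier round $i$. This requires $\rho_i/3\le2\rho_j/3$, that is, $\rho_i\le2\rho_j$.

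At most $\rho_j/50$ rounds have $e_i\le200\rho_j$, because $e_i\ge10^4i$. Let $i_0<j$ be the first round, if any, with $e_{i_0}>200\rho_j$ and $\rho_{i_0}\le2\rho_j$. In that round a maximum of size at most $2\rho_{i_0}\le4\rho_j$ was moved. The numbers unused after it are thus below $4\rho_j$, whence
\[
200\rho_j(k-i_0)\le\sum_{i>i_0}e_i<8\rho_j^2 .
\]
So $j-i_0<\rho_j/25$. Altogether at most $2(\rho_j/50+\rho_j/25)=0.12\rho_j\le\rho_j/6-1$ candidates are spoiled, and one remains.
\qed

\end{document}
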